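# Directed Krasnosel'skiĭ-Mann Iteration on Hadamard Manifolds of Bounded Curvature: Bounds on the Critical Initial Residual

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the directed Krasnosel'skiĭ-Mann iteration with constant parameters $\alpha,\delta\in(0,1)$, started at rest, for a non-expansive operator $T$ having a fixed point on a finite-dimensional Hadamard manifold with curvature in $[-\kappa,0]$. Throughout the Hilbert space range $\alpha\delta(1+\delta)<(1-\delta)^2$, we prove convergence with residuals $o(k^{-1/2})$, provided that $\sqrt\kappa\,d(x_0,Tx_0)$ is below an explicit number. This number depends on neither the dimension nor the distance to the fixed points. Above a second explicit number, convergence fails for a rotation of a suitable surface. Together, these results determine the worst-case critical residual within the factor $\sqrt{2-\alpha}$, and with vanishing error as $\delta\to0$ or $\alpha\to1$.

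**Keywords** Non-expansive operator, Krasnosel'skiĭ-Mann iteration, Directed factors, Hadamard manifold

**2020 MSC classification:** 47H09, 47J25, 53C20.

## 1 Introduction

The Krasnosel'skiĭ-Mann (KM) iteration [12, 14] approaches a fixed point of a non-expansive operator $T$ by moving from $x_k$ part of the way towards $Tx_k$. It converges on Hadamard manifolds as it does in Euclidean spaces [13].

The directed KM iteration [8, 10, 9] adds a multiple of the previous step, as in the heavy-ball method [17]. Dong [9] named it for the search direction that this step carries, and studied how large the multiple may be in Hilbert spaces. Directions also make sense on a manifold, but negative curvature magnifies an error in direction. This suggests a question: *when does a directed factor that is admissible in Hilbert spaces remain admissible in a curved space?*

Inertial schemes on Hadamard manifolds were studied in [11, 4]. To our knowledge, the available results place conditions on the generated sequence, such as summability of the inertial terms or boundedness, or on the problem beyond non-expansiveness. Momentum methods for geodesically convex minimization appear in [1, 2], and complexity obstructions caused by curvature appear in [7]. As discussed in [15], the geometric constants in that literature usually grow with the distance between the iterates and a solution.

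We show that, for constant parameters and curvature in $[-\kappa,0]$, it suffices to check the computable number $\rho=\sqrt\kappa\,d(x_0,Tx_0)$. Every constant pair admitted by Dong and Sun [10] gives convergence to a fixed point, if one exists, when $\rho$ is below an explicit bound (Theorem 4.1). For every $\delta\in(0,1)$, convergence can fail when $\rho$ exceeds a slightly larger bound (Theorem 5.1). The two bounds agree in two limits (Theorem 5.2). For instance, as $\alpha\to1$, the bound $\delta<1/3$, familiar from [3], becomes
$$\delta<\frac{\rho}{\rho+2\sinh\rho},$$
and the right-hand side cannot be increased over this class of manifolds.

## 2 Preliminaries

In this section, we fix the notation and prove three lemmas.

Throughout, $\alpha,\delta\in(0,1)$, and
$$\beta:=(1-\alpha)\delta,\qquad h:=\frac{\alpha}{1-\beta}\in(\alpha,1).$$
In a Hilbert space, the directed KM iteration is
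$$x_{k+1}=(1-\alpha)x_k+\alpha Tx_k+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0, \tag{1}$$
and $\beta$ is the directed factor. For constant parameters, the convergence condition of [10] has the equivalent forms
$$\alpha\delta(1+\delta)<(1-\delta)^2\iff\alpha(1+\beta)<(1-\beta)^2\iff\beta<\frac{1-h}{1+h}. \tag{2}$$

Let $M$ be a finite-dimensional, complete, simply connected Riemannian manifold with sectional curvature in $[-1,0]$. Curvature in $[-\kappa,0]$ reduces to this case on multiplying distances by $\sqrt\kappa$. Write $\log_x=\exp_x^{-1}$. We use two standard comparison facts [16].

**(F1)** $|\log_xy-\log_xy'|\le d(y,y')$.

**(F2)** The function $\frac12d(\cdot,y)^2$ is smooth, with gradient $-\log_xy$ at $x$. Its Hessian $H$ fixes $\log_xy$ and satisfies $I\le H\le(d\coth d)I$, where $d=d(x,y)$. Consequently, $c=\cosh d(\cdot,y)$ satisfies $c''\le c$ along unit speed geodesics.

Note that $d\coth d\le\min\{1+d,\,1+d^2/3\}$.

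For vectors $r,p$, let $|r\wedge p|$ be the area of the parallelogram they span, and put
$$A(r,p):=2(|r||p|-\langle r,p\rangle)=|r-p|^2-(|r|-|p|)^2.$$
Let $S(t):=\sinh t/t$. The function $\omega:=S'/S$ is odd and increasing. For $\rho>0$, set
$$G:=\frac{S(\rho)}{S((1-h)\rho)},\qquad\Gamma_0:=G\,S(h\rho),\qquad\Gamma_1:=\frac{G^2-h\Gamma_0}{1-h}. \tag{3}$$

**Lemma 2.1** *We have $1\le\Gamma_0\le G^2\le\Gamma_1$. Let $r,v\in T_xM$ satisfy $|r|\le\rho$ and $|v|\le h\rho$. Let $u$ be $\log_{\exp_xv}\exp_xr$, parallel transported back to $x$. Then*
$$|u|^2\le|r-v|^2+(\Gamma_0-1)A(r,v),\qquad2\langle u,v\rangle\ge2\langle r-v,v\rangle-(\Gamma_1-1)A(r,v).$$

*Proof* On $[0,\rho)$, consider
$$w(t):=\frac{S(\rho)\sinh t}{S(\rho-t)}=\frac{\sinh^2\rho}{\rho}(\rho-t)\big(\coth(\rho-t)-\coth\rho\big).$$
It is convex, because $t\coth t$ is. Moreover, $w(0)=0$, $w'(0)=1$, and $w+(\rho-t)w'=\rho S(\rho)^2/S(\rho-t)^2$. Hence $w(h\rho)=h\rho\Gamma_0$ and $w'(h\rho)=\Gamma_1$. Convexity gives $1\le\Gamma_0\le\Gamma_1$, and $G^2=h\Gamma_0+(1-h)\Gamma_1$ lies between them.

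Let $R=|r|$ and $s=|v|$. We may assume $s>0$. Put $d(t)=d(\exp_x(tv/s),\exp_xr)$ and $W(t)=\frac12d(t)^2-\frac12(R-t)^2$. Then $A(r,v)=2sW'(0)$, and the two assertions read
$$W(s)\le\Gamma_0sW'(0),\qquad W'(s)\le\Gamma_1W'(0).$$
By convexity of $w$, it suffices to prove $W'\le W'(0)w'$ on $[0,s]$.

Let $c=\cosh d(t)$, $c_0=\cosh(R-t)$ and $\xi=c-c_0\ge0$. We have $\xi(0)=0$ and $\xi'(0)=S(R)W'(0)$, while (F2) gives $\xi''\le\xi$. By variation of constants,
$$\xi(t)\le\xi'(0)\sinh t,\qquad\xi'(t)\le\xi'(0)\cosh t.$$
Define $q$ on $[1,\infty)$ by
$$q(\cosh d):=\frac1{S(d)}=\int_0^\infty\frac{d\tau}{\cosh\tau+\cosh d}.$$
The integral shows that $q$ is positive, decreasing and convex. We have
$$W'=q(c)\xi'+\big(q(c_0)-q(c)\big)\sinh(R-t).$$
The last term is nonpositive if $t\ge R$. If $t<R$, it is at most
$$-q'(c_0)\,\xi\sinh(R-t)=\xi\,\frac{\omega(R-t)}{S(R-t)}.$$
Therefore
$$W'(t)\le W'(0)\frac{S(R)}{S(R-t)}\big(\cosh t+\max\{\omega(R-t),0\}\sinh t\big).$$
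The factor multiplying $W'(0)$ increases with $R$, and equals $w'(t)$ at $R=\rho$. □

**Lemma 2.2** *For each $\varrho_0>0$ there is a constant $C$ with the following property. Let $a,b\in T_xM$ satisfy $|a|,|b|\le\varrho\le\varrho_0$. Let $u$ be $\log_{\exp_xa}\exp_xb$, parallel transported back to $x$, and let $f=\frac12d(\cdot,z)^2$ with $z\in M$. Then*
$$|u-(b-a)|\le C\varrho\,|a\wedge b|, \tag{4}$$
$$d(\exp_xa,\exp_xb)^2\le|b-a|^2+C|a\wedge b|^2, \tag{5}$$
$$|f(\exp_xb)-f(\exp_xa)-\langle\nabla f(x),b-a\rangle|\le C(1+d(x,z))\,\varrho\,|b-a|. \tag{6}$$

*Proof* In a parallel frame, let $u(t)=\log_{\exp_x(ta)}\exp_xb$ for $t\in[0,1]$. Then $u(0)=b$, $|u|\le2\varrho$, $u'=-Ha$ and $(\frac12|u|^2)''=\langle Ha,a\rangle$. By (F2),
$$|(H-I)a|\le\tfrac13|u|\,|u\wedge a|,\qquad\langle(H-I)a,a\rangle\le\tfrac13|u\wedge a|^2.$$
Since $(u\wedge a)'=-((H-I)a)\wedge a$, Gronwall's inequality gives $|u\wedge a|\le C|b\wedge a|$. Integration yields (4) and (5).

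Because $|a\wedge b|\le\varrho|b-a|$, we get $u(1)=b-a+O(\varrho^2|b-a|)$. On the ball of radius $\varrho_0$ about $x$, the gradient and the Hessian of $f$ are $O(1+d(x,z))$. Taylor's formula along the geodesic from $\exp_xa$ to $\exp_xb$ now gives (6). □

**Lemma 2.3** *Let $r,p$ be vectors with $|r|,|p|\le\rho$. Put $p'=\beta p+(1-\beta)r$ and $N(r,p):=|r-p|^2-(\rho-|p|)^2$. If $1\le\Gamma\le\beta^{-2}$, then*
$$N(r,p')+(\Gamma-1)A(r,p')\le\Gamma\beta^2\max\{N(r,p),\,\rho^2-|r|^2\}.$$

*Proof* Both sides are affine in $\Gamma$, so we check the endpoints. Write $R,P,P'$ for the norms of $r,p,p'$. For $\Gamma=1$, use $|r-p'|=\beta|r-p|$ and $\rho-P'\ge\beta(\rho-P)\ge0$.

For $\Gamma=\beta^{-2}$, put $a=\rho-R$, $A=A(r,p)$ and $A'=A(r,p')$. Since $N(r,p)=A+2aP-a(\rho+R)$, the claim is
$$\beta^{-2}A'+2aP'\le\max\{A+2aP,\ 2a(\rho+R)\}.$$

Suppose that $P\ge R$. Let $x=P-R\in[0,a]$ and $y=(P'-R)/\beta\le x$. Then $\beta^{-2}A'=A+x^2-y^2$, so
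$$\beta^{-2}A'+2aP'-(A+2aP)=(2a\beta y-y^2)-(2ax-x^2).$$
This is nonpositive if $y\le0$. It is also nonpositive if $0<y\le x$, because $2at-t^2$ increases on $[0,a]$.

Suppose that $P<R$. Let $Q=\beta P+(1-\beta)R\ge P'$ and $t=P/Q\in[0,1]$. From $Q^2-P'^2=\beta(1-\beta)A$ we get $Q-P'\ge\beta(1-\beta)A/(2Q)$. Hence $A'=\beta A-2R(Q-P')\le\beta^2tA$, and
$$\beta^{-2}A'+2aP'\le tA+2aQ=t(A+2aP)+(1-t)\,2a(Q+P).$$
It remains to note that $Q+P\le\rho+R$. □

## 3 Directed KM Iteration on a Manifold

In this section, we state our assumption and the iteration, and we define the critical residual.

With the notation (3), our assumption is that, for some $\rho>0$,
$$d(x_0,Tx_0)\le\rho\qquad\text{and}\qquad\beta\big(G+h\sqrt{\Gamma_0}\big)<1-h. \tag{7}$$
Since $G,\Gamma_0\ge1$, it implies (2). Conversely, under (2), the second inequality in (7) holds for all small $\rho$. Since $\Gamma_0\le G^2$, that inequality also follows from the simpler one
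$$\beta<\frac{1-h}{1+h}\cdot\frac{S((1-h)\rho)}{S(\rho)}.$$

**Algorithm 3.1** directed KM iteration on $M$

1: Take $x_{-1}=x_0\in M$.

2: For $k=0,1,\dots$, compute
$$x_{k+1}=\exp_{x_k}\big(\alpha\log_{x_k}Tx_k-\beta\log_{x_k}x_{k-1}\big). \tag{8}$$

If $M$ is flat, then (8) is (1).

Define the *critical residual* $\rho^*=\rho^*(\alpha,\delta)$ as the supremum of those $\rho\ge0$ for which Algorithm 3.1 converges to a fixed point for every $M$ as in Section 2, every non-expansive $T:M\to M$ having a fixed point, and every $x_0$ with $d(x_0,Tx_0)\le\rho$.

Under (2), let $\bar\rho>0$ be the solution of
$$\beta=\frac{\sinh((1-h)\bar\rho/2)}{\sinh((1+h)\bar\rho/2)}. \tag{9}$$
It exists and is unique, because the right-hand side decreases strictly from $(1-h)/(1+h)$ to $0$. We shall prove that $\bar\rho/\sqrt{2-h}\le\rho^*\le\bar\rho$. Table 1 lists some of these intervals.

Table 1: Intervals containing $\rho^*$, rounded outwards

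| | $\delta=0.1$ | $\delta=0.2$ | $\delta=0.3$ |
|---|---|---|---|
| $\alpha=0.5$ | [4.57, 5.56] | [3.14, 3.78] | [2.11, 2.51] |
| $\alpha=0.9$ | [3.52, 3.69] | [2.29, 2.39] | [1.18, 1.23] |

*Remark 3.1* We take (2) as the Hilbert space benchmark, although [9, Table 1] lists larger values of $\delta$. The reason is that the second bound in [9, (10)] is equivalent to
$$\alpha\delta(1+\delta)<1+\delta^2-\sigma-\delta^2/\sigma,$$
whose right-hand side is at most $(1-\delta)^2$. So [9, (10)] implies (2), and the larger tabulated values do not satisfy it. For example, $(\alpha,\delta)=(0.5,0.4769)$ gives $\alpha\delta(1+\delta)>0.35$ and $(1-\delta)^2<0.28$. This does not affect the convergence theorem of [9].

## 4 Convergence

In this section, we show that (7) forces Algorithm 3.1 to converge.

We identify the tangent spaces at $x_0,x_1,\dots$ by parallel transport along the successive steps. Set
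$$r_k=\log_{x_k}Tx_k,\qquad v_k=-\log_{x_k}x_{k-1},\qquad u_k=\log_{x_{k+1}}Tx_k,$$
and let $p_k=v_k/h$ and $e_k=r_k-p_k$. Then $\log_{x_k}x_{k+1}=v_{k+1}$, and (8) gives
$$p_{k+1}=\beta p_k+(1-\beta)r_k,\qquad r_k-p_{k+1}=\beta e_k,\qquad v_{k+1}-v_k=\alpha e_k. \tag{10}$$
If $T$ is non-expansive, (F1) gives
$$\Delta_k:=|v_{k+1}|^2-|r_{k+1}-u_k|^2\ge0.$$

The energy in the next lemma has the form of [9, (14)], but it is applied to the transported steps instead of the iterates. The idea of monitoring a residual, so as to avoid distance-dependent curvature constants, was used in [6] for a method without momentum.

**Lemma 4.1** *Let $T$ be non-expansive and let (7) hold. Then $|r_k|,|p_k|\le\rho$ for all $k$. Moreover, there are $b,\varepsilon>0$ such that $E_k:=|r_k|^2+b|e_k|^2$ satisfies*
$$E_{k+1}\le E_k-\varepsilon|e_k|^2-\Delta_k/h. \tag{11}$$

*Proof* Let $t=\sqrt{\Gamma_0}/G\in(0,1]$, and set
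$$\theta=\frac{(1-h)t}{1+t},\quad\eta=\theta+h,\quad b=\frac\theta{1-\theta},\quad\tilde b=\frac\eta{1-\eta},\quad\Gamma=\frac{h\Gamma_0+\theta\Gamma_1}{\eta}\ge1.$$
Then $\eta<1$ and $b<\tilde b$. Substitution gives
$$b=\frac{(1-h)t}{1+ht}<1,\qquad\tilde b\,\Gamma=\frac{G^2t(1+ht)}{1-h}.$$
Thus the second inequality in (7) says exactly that $\varepsilon:=b-\tilde b\Gamma\beta^2>0$. In particular, $\Gamma<\beta^{-2}$.

We prove by induction that
$$|p_k|\le\rho,\qquad|r_k-\theta p_k|+\theta|p_k|\le\rho. \tag{12}$$
This holds for $k=0$, since $p_0=0$. Assume it for $k$, and write $p=p_{k+1}$. Then $|r_k|\le\rho$ and $|p|\le\rho$. Lemma 2.1 with $v=hp$ yields
$$|u_k-\theta p|^2\le|r_k-\eta p|^2+\eta(\Gamma-1)A(r_k,p). \tag{13}$$
For any vectors $r,a$ and any scalar $\lambda$,
$$|r-\lambda a|^2-(\rho-\lambda|a|)^2=\lambda N(r,a)-(1-\lambda)(\rho^2-|r|^2).$$
With $\lambda=\theta$, this identity and (12) give $N(r_k,p_k)\le(\rho^2-|r_k|^2)/b$. Since $b<1$, Lemma 2.3 gives
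$$N(r_k,p)+(\Gamma-1)A(r_k,p)\le\frac{\Gamma\beta^2}{b}(\rho^2-|r_k|^2)\le\frac{\rho^2-|r_k|^2}{\tilde b}.$$
With $\lambda=\eta$, the identity and (13) now give $|u_k-\theta p|\le\rho-\eta|p|$. Adding $|r_{k+1}-u_k|\le h|p|$ proves (12) for $k+1$.

To obtain (11), we use the identity
$$|r|^2+\frac\lambda{1-\lambda}|r-p|^2=\frac{|r-\lambda p|^2}{1-\lambda}+\lambda|p|^2$$
for $\lambda=\theta$ and $\lambda=\eta$. Since $1-\theta=(1-\eta)+h$, the Cauchy-Schwarz inequality and (13) give
$$\begin{aligned}
E_{k+1}&\le\frac{|u_k-\theta p|^2}{1-\eta}+\frac{|r_{k+1}-u_k|^2}{h}+\theta|p|^2\\
&=\frac{|u_k-\theta p|^2}{1-\eta}+\eta|p|^2-\frac{\Delta_k}h\\
&\le|r_k|^2+\tilde b\big(|r_k-p|^2+(\Gamma-1)A(r_k,p)\big)-\frac{\Delta_k}h.
\end{aligned}$$
Finally, $A(r_k,p)\le|r_k-p|^2=\beta^2|e_k|^2$. □

**Theorem 4.1** *Let $M$ be a finite-dimensional Hadamard manifold with curvature in $[-1,0]$, and let $T:M\to M$ be non-expansive with a fixed point. If (7) holds, then the sequence generated by Algorithm 3.1 converges to a fixed point of $T$. Moreover, $d(x_k,Tx_k)\le\rho$ for all $k$, and $d(x_k,Tx_k)=o(k^{-1/2})$.*

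*Proof* Let $z$ be any fixed point. Put
$$f=\tfrac12d(\cdot,z)^2,\qquad g_k=\nabla f(x_k),\qquad c_k=\langle g_k,e_k\rangle,\qquad m=1/h.$$
For $k\ge1$, set
$$\nu_k=\big(|e_{k-1}|^2+|e_k|^2+\Delta_{k-1}\big)^{1/2},\quad\varrho_k=|v_k|+\nu_k,\quad D_k=1+d(x_k,z),\quad\epsilon_k=D_k\varrho_k\nu_k.$$
By Lemma 4.1, $\sum\nu_k^2<\infty$ and $\{\varrho_k\}$ is bounded. By (10),
$$r_k=mv_k+e_k,\qquad r_{k-1}=mv_k+\beta e_{k-1}.$$
Hence $r_k$, $r_{k-1}$, $u_{k-1}$ and $v_{k+1}$ are all $O(\varrho_k)$. Below, $C$ may change from line to line, but does not depend on $k$ or $\tau$.

*Step 1.* For $\tau\in[0,1]$, let $y_\tau=(1-\tau)r_k+\tau u_{k-1}$. We claim that
$$f(\exp_{x_k}y_\tau)\le f(\exp_{x_k}(-\tau v_k))+C\epsilon_k. \tag{14}$$
The argument adapts the principle that a non-expansive map is almost affine on a segment whose length it almost preserves; cf. [5].

The claim is trivial if $\varrho_k=0$. Otherwise, write $\exp=\exp_{x_k}$ and $v=v_k$. Let $d_\tau=d(\exp(-\tau v),z)$ and
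$$\lambda=\min\{\nu_k/\varrho_k,\,d_\tau\}\le1.$$
Let $\exp\xi$ be the point at distance $\lambda$ from $\exp(-\tau v)$ on the geodesic towards $z$, and let $\zeta=\log_{x_k}T(\exp\xi)$. Then $d(\exp\zeta,z)\le d_\tau-\lambda$.

By (F1), $|\xi+\tau v|\le\lambda$. Thus $|\xi\wedge v|\le\lambda\varrho_k\le\nu_k$. Comparing $\exp\xi$ with $x_k$ and with $x_{k-1}$, and using (F1) and (5), we get
$$|\zeta-r_k|\le|\xi|,\qquad|\zeta-u_{k-1}|^2\le|\xi+v|^2+C\nu_k^2.$$
In particular, $\xi$ and $\zeta$ are uniformly bounded. It follows that
$$\begin{aligned}
|\zeta-y_\tau|^2&=(1-\tau)|\zeta-r_k|^2+\tau|\zeta-u_{k-1}|^2-\tau(1-\tau)(|v|^2-\Delta_{k-1})\\
&\le|\xi+\tau v|^2+C\nu_k^2\le\lambda^2+C\nu_k^2.
\end{aligned}$$
Hence $|\zeta\wedge y_\tau|\le|y_\tau||\zeta-y_\tau|\le C\nu_k$. By (5) and the triangle inequality,
$$d(\exp y_\tau,z)\le d_\tau-\lambda+\sqrt{\lambda^2+C\nu_k^2}.$$
If $\lambda=d_\tau$, the square of the right-hand side is $d_\tau^2+C\nu_k^2$. If $\lambda=\nu_k/\varrho_k$, the right-hand side is at most $d_\tau+C\varrho_k\nu_k$. In both cases, (14) follows.

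*Step 2.* Let $\phi_k(t)=f(\exp_{x_k}(tv_k))$. By (4) at $x_{k-1}$, we have $u_{k-1}=r_{k-1}-v_k+O(\varrho_k^2\nu_k)$. Therefore
$$y_\tau=(m-\tau)v_k+(1-\tau)e_k+\tau\beta e_{k-1}+O(\varrho_k^2\nu_k).$$
Also $|g_k-g_{k-1}|\le CD_k\varrho_k$ by (F2). So (6) turns (14) into
$$\phi_k(m-\tau)-\phi_k(-\tau)\le-(1-\tau)c_k-\tau\beta c_{k-1}+C\epsilon_k.$$
Again by (6) and (10), uniformly for $t\in[0,m]$,
$$\phi_{k+1}(t-1)=f(\exp_{x_k}(tv_{k+1}))=\phi_k(t)+\alpha tc_k+O(\epsilon_k).$$
Put $I_k=\int_{-1}^{m-1}\phi_k(t)\,dt$. Integrating the last two relations gives
$$\begin{aligned}
I_{k+1}-I_k&=\int_0^1\big(\phi_k(m-\tau)-\phi_k(-\tau)\big)\,d\tau+\frac{\alpha m^2}2c_k+O(\epsilon_k)\\
&\le\frac{\alpha m^2-1}2c_k-\frac\beta2c_{k-1}+C\epsilon_k.
\end{aligned}$$
Since the Hessian of $f$ is at least the identity,
$$\langle g_{k+1},v_{k+1}\rangle\ge\langle g_k,v_{k+1}\rangle+|v_{k+1}|^2=\langle g_k,v_k\rangle+\alpha c_k+|v_{k+1}|^2.$$
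By (2), $\mu:=(\alpha m^2-1-\beta)/(2\alpha)$ is positive. Set
$$\Phi_k:=I_k-\frac\beta2c_{k-1}-\mu\langle g_k,v_k\rangle.$$
In $\Phi_{k+1}-\Phi_k$, the terms containing $c_k$ and $c_{k-1}$ cancel. We obtain
$$\Phi_{k+1}\le\Phi_k-\mu|v_{k+1}|^2+C\epsilon_k\le\Phi_k-\frac\mu2|v_{k+1}|^2+CD_k^2\nu_k^2, \tag{15}$$
where the last step uses $\varrho_k\le|v_{k+1}|+2\nu_k$ and Young's inequality.

*Step 3.* We have $\Phi_k=mf(x_k)+O(D_k\varrho_k)$. Hence there is a constant $C_0$ such that $\Psi_k:=\Phi_k+C_0\ge D_k^2/4$. By (15),
$$\Psi_{k+1}\le(1+C\nu_k^2)\Psi_k-\frac\mu2|v_{k+1}|^2.$$
As $\sum\nu_k^2<\infty$, the sequence $\{\Psi_k\}$ converges and $\sum|v_k|^2<\infty$. Thus $\{x_k\}$ is bounded, $\sum\varrho_k^2<\infty$, and $\lim d(x_k,z)$ exists.

The sequence $E_k=O(\varrho_k^2)$ is summable and non-increasing. So $kE_k\to0$, which gives the rate. In particular, $\{x_k\}$ has a cluster point that is a fixed point. Taking this point as $z$ shows that the whole sequence converges to it. □

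Delaying the directed term therefore recovers the whole range (2) from any starting point. The resulting directed factors are non-decreasing, as required in [10, 9].

**Corollary 4.1** *Let $M$ and $T$ be as in Theorem 4.1, and let (2) hold. Choose $\rho>0$ satisfying the second inequality in (7). From any $x_0$, run (8) with directed factor $0$ up to and including the first index $K$ with $d(x_K,Tx_K)\le\rho$, and with directed factor $\beta$ afterwards. Then the iterates converge to a fixed point.*

*Proof* By (F2), KM steps satisfy
$$d(x_{k+1},z)^2\le d(x_k,z)^2-\alpha(1-\alpha)d(x_k,Tx_k)^2$$
for every fixed point $z$. So $K$ is finite. The sequence $\{x_k\}_{k\ge K}$ is Algorithm 3.1 started at $x_K$, and Theorem 4.1 applies. □

## 5 The Critical Residual

In this section, we construct non-convergent examples and compare them with (7).

**Theorem 5.1** *Let $\alpha,\delta\in(0,1)$ and $\rho>0$ satisfy*
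$$\beta\sinh\frac{(1+h)\rho}2>\sinh\frac{(1-h)\rho}2. \tag{16}$$
*Then there are a smooth, rotationally symmetric Hadamard surface with curvature in $[-1,0]$, a rotation $T$ about its center, and a point $x_0$ with $d(x_0,Tx_0)\le\rho$, for which Algorithm 3.1 gives $\inf_kd(x_k,Tx_k)>0$.*

*Proof* Choose $\ell\in(0,\rho)$ such that (16) holds with $\ell$ in place of $\rho$. We first show that the axis of a hyperbolic translation of length $\ell$ repels the iterates. We then replace the axis by a flat disc.

*Step 1.* Write the hyperbolic plane as $\mathbb R^2$ with the metric $\cosh^2y\,dt^2+dy^2$, and let $T_0(t,y)=(t+\ell,y)$. For a tangent vector $(\dot t,\dot y)$, define the linear forms
$$L=\dot t\cosh^2y,\qquad J^\pm=L\tanh y\pm\dot y.$$
Along a geodesic, $L$ is constant and $\ddot y=L\dot t\tanh y$. Hence $e^{\mp t}J^\pm$ are constant too.

Let $r=\log_xT_0x$ at $x=(t,y)$, and put $\lambda(y)=L(r)$. The function $\lambda$ is continuous, $\lambda(0)=\ell$, and $\lambda\ge\ell$ because $0<\dot t\le L$. Also $|r|\ge\ell$. The sum $J^++J^-$ equals $2\lambda(y)\tanh y$ at both ends of the segment $[x,T_0x]$. This forces
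$$\begin{pmatrix}J^+(r)\\J^-(r)\end{pmatrix}=2\lambda(y)\tanh y\ \mathbf q,\qquad\mathbf q=\begin{pmatrix}q_+\\q_-\end{pmatrix}:=\frac1{1+e^\ell}\begin{pmatrix}1\\e^\ell\end{pmatrix}.$$

Run Algorithm 3.1 for $T_0$ from $(0,y_0)$, where $y_0>0$ is so small that $|r_0|\le\rho$. Write
$$x_k=(t_k,y_k),\quad Y_k=\tanh y_k,\quad\lambda_k=\lambda(y_k),\quad s_k=t_{k+1}-t_k.$$
Let $L_k$ and $J_k=(J_k^+,J_k^-)^\top$ be the values of the forms on $v_k=-\log_{x_k}x_{k-1}$. Then $L_0=0$, $J_0=0$, $2L_kY_k=J_k^++J_k^-$, and
$$L_{k+1}=\beta L_k+\alpha\lambda_k,\qquad J_{k+1}=\operatorname{diag}(e^{s_k},e^{-s_k})\,(\beta J_k+2\alpha\lambda_kY_k\mathbf q). \tag{17}$$
By induction, $L_k$, $s_{k-1}$, $J_k^\pm$ and $Y_k$ are positive for $k\ge1$. In particular,
$$J_{k+1}^+\ge\beta J_k^++2\alpha q_+\lambda_kY_k. \tag{18}$$
Let $\Lambda=\max\{\lambda(y):0\le\tanh y\le\frac12\}$, so that $\lambda_k\le\Lambda+2\lambda_kY_k$. Induction with (17) and (18) gives
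$$L_k\le h\Lambda+J_k^+/q_+. \tag{19}$$

*Step 2.* We claim that $\inf_{k\ge1}J_k^+>0$. Otherwise, there are indices $k_n\to\infty$ with $J_{k_n}^+\to0$ and $J_{k_n}^+\le J_k^+$ for $1\le k\le k_n$.

Fix $j\ge1$ and let $n\to\infty$. By (18), $J_{k_n-j}^+\to0$ and $Y_{k_n-j}\to0$, so $\lambda_{k_n-j}\to\ell$. By (19), $\limsup_nL_{k_n-j}\le h\Lambda$, a bound independent of $j$. Iterating the first relation in (17) therefore gives $L_{k_n-j}\to h\ell$.

For $j\ge2$, both ends of the step from $x_{k_n-j}$ approach the axis $y=0$. So does the whole step, because the distance to the axis is convex. From $\dot t=L/\cosh^2y$ we get $s_{k_n-j}\to h\ell$.

For $k\ge1$, write (17) as $J_{k+1}=B_kJ_k$, with the positive matrix
$$B_k=\operatorname{diag}(e^{s_k},e^{-s_k})\Big(\beta I+\frac{\alpha\lambda_k}{L_k}\,\mathbf q\,(1,1)\Big).$$
For each $j\ge2$, we have shown that
$$B_{k_n-j}\to B:=\operatorname{diag}(e^{h\ell},e^{-h\ell})\big(\beta I+(1-\beta)\,\mathbf q\,(1,1)\big).$$
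Here $\det B=\beta$ and
$$\operatorname{tr}B=2\beta\cosh(h\ell)+(1-\beta)\frac{\cosh(\ell/2-h\ell)}{\cosh(\ell/2)}.$$
Consequently,
$$\operatorname{tr}B-1-\det B=\frac{2\sinh(h\ell/2)}{\cosh(\ell/2)}\Big(\beta\sinh\frac{(1+h)\ell}2-\sinh\frac{(1-h)\ell}2\Big)>0.$$
So the positive matrix $B$ has an eigenvalue greater than $1$. By Perron's theorem, $\beta(B^i)_{11}>1$ for some $i$. For large $n$,
$$J_{k_n}^+\ge\beta J_{k_n-1}^+\ge\beta\,(B_{k_n-2}\cdots B_{k_n-i-1})_{11}\,J_{k_n-i-1}^+>J_{k_n-i-1}^+.$$
This contradicts the choice of $k_n$ and proves the claim.

*Step 3.* For $k\ge1$, we have $Y_k\ge J_k^+/(2L_k)$. By Step 2 and (19), $Y_*:=\inf_{k\ge0}Y_k>0$. Put $c=Y_*/\cosh(\ell/2)\in(0,1)$. The conditions
$$L\ge0,\qquad J^\pm\ge0,\qquad\sqrt{J^+J^-}\ge cL$$
define a convex cone in each tangent space, and the geodesic flow preserves them. They hold for $v_0=0$ and for every $r_k$. By induction, they hold for every step. Since $2L\tanh y=J^++J^-\ge2\sqrt{J^+J^-}$, all the segments $[x_k,x_{k+1}]$ and $[x_k,T_0x_k]$ lie in $\{\tanh y\ge c\}$.

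*Step 4.* Choose $R>2/c$, and let $R'=R+1/R$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,R]$ and to $1$ on $[R',\infty)$. Solve $\psi''=\chi\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. In polar coordinates $(\varrho,\vartheta)$, the metric $d\varrho^2+\psi(\varrho)^2d\vartheta^2$ makes the plane a smooth Hadamard surface $M$ with curvature $-\chi$.

We have $\psi'/\psi=1/R$ at $R$, and $(\psi'/\psi)'\le1$. Thus $\psi'(R')/\psi(R')=\tanh\bar y$ for some $\bar y>0$ with $\tanh\bar y\le2/R<c$. On $[R',\infty)$, it follows that $\psi(\varrho)=a\cosh(\varrho-R'+\bar y)$ for some $a>0$. Hence
$$\Pi(t,y)=(R'+y-\bar y,\ t/a)$$
is a local isometry from $\{y>\bar y\}$ into $M$. It satisfies $\Pi T_0=T\Pi$, where $T$ is the rotation by $\ell/a$.

The map $\Pi$ sends the segments of Step 3 to geodesics of $M$, and these are unique and minimizing. Therefore $\{\Pi x_k\}$ is generated by Algorithm 3.1 for $T$. Its residuals are $|r_k|\ge\ell$, and $|r_0|\le\rho$. □

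**Theorem 5.2** *Let $\alpha,\delta\in(0,1)$, and let $\rho^*$ be the critical residual defined in Section 3.*

*(i) If (2) fails, then $\rho^*=0$. If (2) holds, then, with $\bar\rho$ given by (9),*
$$\frac{\bar\rho}{\sqrt{2-\alpha}}\le\frac{\bar\rho}{\sqrt{2-h}}\le\rho^*\le\bar\rho.$$

*(ii) For fixed $\alpha$, as $\delta\to0$,*
$$\rho^*=\frac1\alpha\log\frac1{(1-\alpha)\delta}+o(1).$$

*(iii) For fixed $\delta\in(0,1/3)$, as $\alpha\to1$, $\rho^*$ tends to the positive solution of $\delta=\rho/(\rho+2\sinh\rho)$.*

*Proof* (i) If (2) fails, then (16) holds for every $\rho>0$. If (2) holds, then (16) holds for every $\rho>\bar\rho$. Theorem 5.1 gives the upper bounds.

For the lower bound, let $\rho=\bar\rho/\sqrt{2-h}$. The function
$$x\mapsto\log S(\sqrt x)=\sum_{n\ge1}\log\Big(1+\frac x{n^2\pi^2}\Big)$$
is strictly concave. The intervals
$$\big[(1-h)^2\rho^2,\ \rho^2\big]\qquad\text{and}\qquad\big[(1-h)^2\bar\rho^2/4,\ (1+h)^2\bar\rho^2/4\big]$$
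both have length $h\bar\rho^2$, and the second begins further to the left. Together with (9), this gives
$$G<\frac{S((1+h)\bar\rho/2)}{S((1-h)\bar\rho/2)}=\frac{1-h}{(1+h)\beta}. \tag{20}$$
As $\sqrt{\Gamma_0}\le G$, the second inequality in (7) holds. Theorem 4.1 gives $\rho^*\ge\rho$.

(ii) Fix $c\ne0$, and let $\rho=\alpha^{-1}\log(1/\beta)+c$. As $\delta\to0$, we have $\beta e^{h\rho}\to e^{\alpha c}$, $G\sim(1-h)e^{h\rho}$ and $\Gamma_0/G^2\to0$. So both
$$\frac{\beta(G+h\sqrt{\Gamma_0})}{1-h}\qquad\text{and}\qquad\frac{\beta\sinh((1+h)\rho/2)}{\sinh((1-h)\rho/2)}$$
tend to $e^{\alpha c}$. Apply Theorem 4.1 if $c<0$, and Theorem 5.1 if $c>0$.

(iii) Condition (2) holds, since $\delta<1/3$. As $\alpha\to1$, we have $h\to1$, $\beta\to0$ and
$$\frac{1-h}{(1+h)\beta}=\frac{1-\delta}{(1+h)(1-\beta)\delta}\to\frac{1-\delta}{2\delta}.$$
The increasing functions $\rho\mapsto S((1+h)\rho/2)/S((1-h)\rho/2)$ converge pointwise to $S$. By the equality in (20), $\bar\rho$ tends to the positive solution of $S(\rho)=(1-\delta)/(2\delta)$. By (i), so does $\rho^*$. □

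## 6 Conclusions

On finite-dimensional Hadamard manifolds with curvature bounded below, a test on the first residual guarantees convergence of the directed KM iteration with constant parameters, whenever a fixed point exists. For $\alpha,\delta\in(0,1)$, the critical residual is always finite, and it is positive exactly on the Hilbert space range (2).

We have located it within the factor $\sqrt{2-\alpha}$ and identified it in two limits. We have not determined whether $\rho^*=\bar\rho$ for every pair satisfying (2). Our examples have variable curvature, so a particular manifold may tolerate larger residuals.
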